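\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\title{Gram Dimension and Factor Agreement at Global Minimizers in Low-Rank PSD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A partially observed positive semidefinite (PSD) matrix can be fitted by a product of two factors with a quadratic penalty on their difference. We ask for which masks and factor widths every global minimizer has equal factors, for every PSD target and every positive penalty. For least squares with a binary mask and an observed diagonal, we give a complete answer. Agreement holds at width $r$ exactly when each connected component of the observation graph is complete or has Gram dimension at most $r$. On an incomplete connected mask, therefore, symmetry is guaranteed only at widths that fit every PSD target exactly. The same conclusion holds for arbitrary positive weights on such a mask and for the absolute loss. Up to width four the criterion is an explicit list of forbidden minors. Random regular masks of fixed degree on $n$ objects require width $\Theta(\sqrt n)$. At every width above one there are masks on which almost every target has only unequal minimizers for small penalties. The proof also shows that the Gram dimension of a graph exceeds its minimum degree.
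\end{abstract}

\section{Introduction}
Kernels and similarity matrices are often known only on a subset of their entries. A rank-$r$ PSD model fits these entries by minimizing $\Phi(V)=f(VV^\top)$ over $V\in\mathbb R^{n\times r}$. To obtain convex block updates, one can use two factors and minimize
\begin{equation}
 F_\gamma(X,Y)=f(XY^\top)+\tfrac\gamma2\|X-Y\|_F^2 .
 \label{eq:split}
\end{equation}
A global minimizer with $X=Y$ solves the original problem.

Hu~\cite[Theorem~6]{hu} classified the binary masks for which all \emph{critical points} of the least-squares problem have equal factors, for all PSD targets and all $\gamma>0$. With an observed diagonal, these masks are the disjoint unions of cliques. The counterexample on every other mask is a pair $(P,-P)$ for a rank-one target. That target has an exact symmetric fit, so all of its global minimizers still have equal factors. This suggests a second question. On which masks can the second factor change the \emph{optimal solution}?

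The answer now depends on the width. The Gram dimension $\gd(G)$ of the observation graph is the least $r$ for which the observed entries of every PSD matrix have a PSD completion of rank at most $r$~\cite{lv-gram}. There are two evident reasons for minimizers to be symmetric. On a fully observed block, a truncated eigendecomposition is optimal. On a block with $\gd(G)\le r$, the symmetric loss is already zero. Theorem~\ref{thm:main} shows that no other mask has the property.

The difficulty is that the forbidden minors for Gram dimension are known only up to width four, so the obstructions cannot be checked one at a time. We instead order the vertices by maximum cardinality search. If every vertex has fewer than $r$ earlier neighbors, two factors can fit any data. Otherwise we stop at the first vertex with $r$ earlier neighbors. There we find either a clique on $r+1$ vertices, which we treat directly, or a partial matrix that has a nonsymmetric completion of rank at most $r$ although its only PSD completion has rank $r+1$. The construction also gives $\gd(G)\ge\delta(G)+1$, where $\delta$ is the minimum degree (Theorem~\ref{thm:degree}).

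Section~\ref{sec:structured} evaluates the required width for several families of masks. It also treats weights and the absolute loss, and gives masks on which disagreement is the typical outcome for small penalties.

\section{Related Work}
\paragraph{Exact penalties for factor agreement.}
Zhu et al.~\cite{zhu} and Li et al.~\cite{li} prove agreement at critical points of symmetric NMF when the penalty is large enough. Yang et al.~\cite{yang} extend this to symmetric sampling maps and weakly convex regularizers. These thresholds depend on the data and on the pair or the initialization. The closest result is the mask theorem of Hu~\cite{hu}. We keep its quantifiers over targets and penalties and replace critical points by global minimizers. The two classifications coincide at width one and differ at every larger width. For fully observed three-way data, ten Berge and coauthors~\cite{tenberge91,tenberge94} studied when least-squares fitting of semidefinite slices returns matching factors.

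\paragraph{Ranks of completions.}
Laurent and Varvitsiotis~\cite{lv-gram} introduced the Gram dimension, building on the Euclidean results of Belk and Connelly~\cite{belk}. Their forbidden-minor theorems enter only our corollaries. Bernstein et al.~\cite{bbs} study real completions without symmetry. Lemma~\ref{lem:sparse} is a version of the elimination of low-degree vertices that is familiar in that setting. Certifying a unique PSD completion by a sparse PSD matrix with the Strong Arnold Property is also established~\cite{lv-sap}. Our theorem compares the best approximations in the two models, including cases in which neither model fits exactly.

\paragraph{Orthogonal representations.}
Lov\'asz, Saks and Schrijver~\cite{lss} assign vectors to vertices sequentially, making each orthogonal to those of its earlier nonneighbors. Hall~\cite{hall} ran this construction along a maximum cardinality search~\cite{tarjan} to prove the Delta Conjecture. Together with~\cite{lv-sap}, his theorem gives $\gd(G)\ge\delta(G)$. The choice of ordering in Lemma~\ref{lem:vectors}, and the goal of making earlier nonneighbors independent, are his ideas. We need one dimension fewer, where some vectors vanish, and we give a self-contained proof. The vanishing vectors yield the sharp bound $\delta(G)+1$ and make the nonsymmetric completion possible. Lucena~\cite{lucena} proved the corresponding lower bound for treewidth.

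\section{Model and the Symmetry Gap}
\label{sec:model}
Let $W=W^\top$ be entrywise nonnegative with positive diagonal. An entry $(i,j)$ is \emph{observed} if $w_{ij}>0$. The observation graph $G$ has vertex set $[n]=\{1,\dots,n\}$ and one edge for each observed off-diagonal pair. For $1\le p<\infty$, the loss in \eqref{eq:split} is
\[
 f_A(Z)=\frac1p\sum_{i,j}w_{ij}|Z_{ij}-A_{ij}|^p .
\]
The weights and the exponent are arbitrary unless a statement restricts them. The factors $X,Y\in\mathbb R^{n\times r}$ are unconstrained, and $x_i,y_i$ denote their transposed rows.

Since the diagonal is observed, the identity
\[
 \|X\|_F^2+\|Y\|_F^2=2\tr(XY^\top)+\|X-Y\|_F^2
\]
shows that $\Phi$ and $F_\gamma$, for $\gamma>0$, have compact sublevel sets. Both attain their minima. Define
\[
 a_r(A)=\inf_{X,Y}f_A(XY^\top),\qquad
 s_r(A)=\min_V f_A(VV^\top).
\]
Always $a_r\le s_r$. We say that $A$ has a \emph{gap} if $a_r(A)<s_r(A)$. By definition, $\gd(G)\le r$ exactly when $s_r(A)=0$ for all $A\succeq0$.

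We use three elementary properties of these values.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item They are continuous in $A$, because $(pa_r)^{1/p}$ and $(ps_r)^{1/p}$ are distances to fixed sets in a seminorm.
\item They are additive over the connected components of $G$, because different components involve different factor rows.
\item They are unchanged when a target on an induced subgraph is padded with zeros. Indeed, extra factor rows add nonnegative terms, and zero rows add nothing.
\end{itemize}

\begin{lemma}[Removing the penalty]
\label{lem:gap}
If $A$ has no gap, every global minimizer of $F_\gamma$ has $X=Y$ for every $\gamma>0$. If $A$ has a gap, then for all sufficiently small $\gamma>0$ no global minimizer has $X=Y$.
\end{lemma}
\begin{proof}
The least value of $F_\gamma$ on equal pairs is $s_r(A)$. Without a gap, $F_\gamma(X,Y)\ge s_r(A)+\gamma\|X-Y\|_F^2/2$. With a gap, fix a pair with $f_A(XY^\top)<s_r(A)$. For small $\gamma$ it also satisfies $F_\gamma(X,Y)<s_r(A)$.
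\end{proof}

\section{Observation Masks That Preserve Agreement at Minimizers}
\label{sec:masks}
\begin{theorem}[Universal agreement at a given width]
\label{thm:main}
Fix $r\ge1$ and $p=2$, and let $W$ be a symmetric binary mask with unit diagonal. The following statements are equivalent.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For all $A\succeq0$ and $\gamma>0$, every global minimizer of \eqref{eq:split} has $X=Y$.
\item No PSD target has a gap.
\item Every connected component of $G$ is complete or has Gram dimension at most $r$.
\end{enumerate}
If they fail, then for each prescribed $\gamma>0$ there is a nonempty open set of positive definite targets for which no global minimizer has equal factors.
\end{theorem}

There are two sources of a gap, depending on whether the mask contains a clique that is too large for the width.

\begin{proposition}[A gap next to a large clique]
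\label{prop:clique}
If $G$ is connected, is not complete, and contains a clique on $r+1$ vertices, then some PSD target has a gap.
\end{proposition}
\begin{proof}
Extend the clique to a maximal clique $Q$. By connectivity, some $v\notin Q$ is adjacent to a vertex $i\in Q$. By maximality, $v$ is not adjacent to some $j\in Q$. Choose $T\subseteq Q\setminus\{i\}$ with $|T|=r$ and $j\in T$. By padding, it suffices to work on $T\cup\{i,v\}$. For $L>0$ take
\[
 A_L=LI_T\oplus\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]

Use $r-1$ factor columns to reproduce $LI$ on $T\setminus\{j\}$. In the remaining column, put $(\eta,0,1)$ in rows $(j,i,v)$ of $X$ and $(L/\eta,1,1)$ in the same rows of $Y$, with zeros elsewhere. The entries $(j,v)$ and $(v,j)$ are unobserved. The only nonzero observed residuals are $\eta$ at $(j,i)$ and $-1$ at $(i,i)$ and $(i,v)$. Letting $\eta\to0$ gives
\[
 p\,a_r(A_L)\le w_{ii}+w_{iv}.
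\]

Now let $Z=VV^\top$ attain $s_r(A_L)$. Fitting only the block $LI_T$ shows that this value is bounded independently of $L$. Hence, as $L\to\infty$,
\[
 Z_{TT}=LI+O(1),\quad Z_{Ti}=O(1),\quad Z_{vv}=O(1).
\]
The $r\times r$ block $Z_{TT}$ is eventually invertible, and $Z$ has rank at most $r$. Thus $Z_{ii}=Z_{iT}Z_{TT}^{-1}Z_{Ti}=O(1/L)$. Since $Z\succeq0$, also $Z_{iv}^2\le Z_{ii}Z_{vv}\to0$. Therefore
\[
 \liminf_{L\to\infty}p\,s_r(A_L)\ge w_{ii}+2w_{iv},
\]
and $A_L$ has a gap for large $L$.
\end{proof}

\begin{proposition}[A gap without a large clique]
\label{prop:free}
If $G$ has no clique on $r+1$ vertices and $\gd(G)>r$, then some PSD target satisfies $a_r(A)=0<s_r(A)$.
\end{proposition}
Section~\ref{sec:unique} proves this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:gap} gives (1)$\Leftrightarrow$(2). Assume (3). On a complete component, the Eckart--Young theorem gives a best rank-$r$ approximation that is PSD. On every other component $s_r=0$. Additivity yields (2).

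If (3) fails, some component is incomplete and has Gram dimension above $r$. One of Propositions~\ref{prop:clique} and~\ref{prop:free} applies to it. Padding the resulting target with zeros contradicts (2).

For the last claim, fix $\gamma>0$, a target $A\succeq0$, and a pair with $f_A(XY^\top)<s_r(A)$. For the target $tA$, the pair $(\sqrt tX,\sqrt tY)$ has objective
\[
 t^2f_A(XY^\top)+\tfrac{t\gamma}2\|X-Y\|_F^2 .
\]
For large $t$ this is below $t^2s_r(A)=s_r(tA)$. By continuity the strict inequality holds for all targets near $tA$, and these include an open set of positive definite matrices.
\end{proof}

Whenever $\min F_\gamma<c<s_r(A)$, the set $\{F_\gamma\le c\}$ is compact, has interior points, and contains no equal pair. Any descent method started in it keeps $\|X-Y\|_F$ bounded away from zero.

\paragraph{Two small witnesses.}
Take unit weights and $p=2$. On the path with edges $12,23$, let $r=1$ and use $A_L$ with $L=9$. The pair $X=(1/2,0,1)^\top$, $Y=(18,1,1)^\top$ has $2F_\gamma=9/4+1229\gamma/4$. In comparison,
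\begin{align*}
 2\Phi(V)={}&(v_1^2+v_2^2-9)^2+(4v_2-v_3/2)^2\\
 &+2v_2^2v_3^2+(v_3^2-9/8)^2+175/64 .
\end{align*}
All global minimizers are therefore unequal for $0<\gamma\le10^{-3}$.

On the cycle with edges $12,23,34,41$, let $r=2$ and consider
\[
 A=\left(\begin{smallmatrix}1&1&-1&1\\1&1&-1&1\\-1&-1&2&-1\\1&1&-1&2\end{smallmatrix}\right),\quad
 Z=\left(\begin{smallmatrix}1&1&-1&1\\1&1&-1&1\\-2&-1&2&-1\\1&2&-1&2\end{smallmatrix}\right).
\]
The target $A$ is PSD of rank three. It is the only PSD completion of its observed entries, because these force the first two rows of any Gram factor to coincide. The matrix $Z$ has rank two and differs from $A$ only at the unobserved positions $(3,1)$ and $(4,2)$. The next section extends this example to general masks.

\section{Targets with a Unique PSD Completion}
\label{sec:unique}
Given an ordering $1,\dots,n$ of the vertices, let $d_j$ be the number of earlier neighbors of $j$. Let $C_j\subseteq[j-1]$ be the set of its earlier nonneighbors, and put $c_j=|C_j|=j-1-d_j$.

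\begin{lemma}[Few earlier neighbors]
\label{lem:sparse}
If some ordering has $d_j\le r-1$ for all $j$, then $a_r(A)=0$ for every target.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and suppose the first $j-1$ factor rows give loss below $\epsilon$ on the leading block. Let $B$ be the set of earlier neighbors of $j$. After a small perturbation, the loss is still below $\epsilon$ and $X_BY_B^\top$ is invertible.

The equations $x_j^\top y_l=A_{jl}$, $l\in B$, define an affine space of dimension $r-d_j\ge1$. It meets the row space of $X_B$ in exactly one point. Choose a solution $x_j$ outside that row space. The equations $x_l^\top y_j=A_{lj}$, $l\in B\cup\{j\}$, are then independent and can be solved for $y_j$. The new rows add no loss, and induction completes the proof.
\end{proof}

\subsection{A lower bound on the Gram dimension}
A \emph{maximum cardinality search} (MCS) repeatedly selects a vertex with the most neighbors among the vertices already selected. That vertex also has the fewest nonneighbors among them. An MCS ordering therefore satisfies
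\begin{equation}
 c_j\le\bigl|C_i\cap[j-1]\bigr|\qquad(j\le i).
 \label{eq:mcs}
\end{equation}

\begin{lemma}[Independent vectors on earlier nonneighbors]
\label{lem:vectors}
Fix an MCS ordering and a vertex $v$, and put $k=c_v$. There are $\rho_1,\dots,\rho_v\in\mathbb R^k$ such that, for each $i\le v$, the vectors $(\rho_j)_{j\in C_i}$ are linearly independent and orthogonal to $\rho_i$.
\end{lemma}
Appendix~\ref{app:vectors} constructs these vectors explicitly. Let $R\in\mathbb R^{v\times k}$ have rows $\rho_i^\top$. It has rank $k$, since the rows indexed by $C_v$ are independent.

\begin{theorem}[Gram dimension exceeds minimum degree]
\label{thm:degree}
On the subgraph induced by $[v]$, any $A\succeq0$ with $AR=0$ is the only PSD completion of its observed entries. Consequently, every MCS ordering satisfies
\[
 \gd(G)\ge1+\max_j d_j\ge1+\delta(G).
\]
\end{theorem}
\begin{proof}
Let $A+E\succeq0$, where $E$ is symmetric and vanishes on the observed entries. The matrix $RR^\top$ vanishes on the unobserved entries. Hence
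\[
 \tr\bigl(R^\top(A+E)R\bigr)=\langle E,RR^\top\rangle=0 .
\]
Positive semidefiniteness gives $(A+E)R=0$, so $ER=0$. Suppose $E\ne0$, and let $i$ index its last nonzero row. By symmetry, that row is supported on $C_i$. Then $\sum_{j\in C_i}E_{ij}\rho_j=0$ contradicts independence.

Now take $A$ to be the orthogonal projector onto $\ker R^\top$. Its rank is $v-k=d_v+1$, and padding gives $\gd(G)\ge d_v+1$. For the last vertex, $d_n$ is its full degree.
\end{proof}
Equality holds for complete graphs, trees and cycles.

\subsection{A nonsymmetric completion of smaller rank}
\begin{proof}[Proof of Proposition~\ref{prop:free}]
Fix an MCS ordering. If all $d_j\le r-1$, then $a_r\equiv0$ by Lemma~\ref{lem:sparse}, while $\gd(G)>r$ supplies a PSD target with $s_r>0$.

Otherwise let $v$ be the first vertex with $d_v\ge r$. Put $v'=v-1$ and $m=v-2$. By padding, we may work on $[v]$. The inequalities $d_{v'}\le r-1$ and $d_v\ge r$, together with \eqref{eq:mcs}, give
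\[
 m+1-r\le c_{v'}\le|C_v\cap[m]|\le c_v\le m+1-r .
\]
Thus $c_{v'}=c_v=k:=m+1-r$, and $v'$ is adjacent to $v$. The neighbor sets $N=[m]\setminus C_v$ and $N'=[m]\setminus C_{v'}$ each have $r-1$ elements.

\emph{The target.} Take $R$ from Lemma~\ref{lem:vectors}. Each of $\rho_v,\rho_{v'}$ is orthogonal to a basis of $\mathbb R^k$, so both vanish. Let $R_0$ consist of the first $m$ rows of $R$. Then $\ker R_0^\top$ has dimension $m-k=r-1$. A vector in this kernel that vanishes on $N'$ is a linear relation among $(\rho_j)_{j\in C_{v'}}$, and is therefore zero. Hence the kernel has a basis matrix $U\in\mathbb R^{m\times(r-1)}$ with $U_{N'}=I$. Its transposed rows satisfy
\begin{equation}
 u_l^\top u_j=\delta_{lj}\qquad(l,j\in N').
 \label{eq:orthonormal}
\end{equation}
For vectors $u_{v'},u_v\in\mathbb R^{r-1}$ specified below, let $A$ be the Gram matrix of
\[
 (u_1,0,0),\ \dots,\ (u_m,0,0),\ (u_{v'},1,0),\ (u_v,0,1).
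\]
It has rank $r+1$. Since $U^\top R_0=0$ and the last two rows of $R$ vanish, $AR=0$. Theorem~\ref{thm:degree} gives $s_r(A)>0$ for every choice of $u_{v'},u_v$.

The set $N\cup\{v',v\}$ has $r+1$ elements and is not a clique. So either $N\ne N'$, or $N=N'$ contains two nonadjacent vertices. In each case we fit all observed entries with factor rows in $\mathbb R^{r-1}\times\mathbb R$.

\emph{Different neighbor sets.} Choose $j\in N'\setminus N$, and set $u_{v'}=-u_j$ and $u_v=u_j$. With $l\le m$, define
\begin{align*}
 x_l&=(u_l,0),& y_l&=(u_l,\delta_{lj}),\\
 x_{v'}&=(-2u_j,1),& y_{v'}&=(-u_j,0),\\
 x_v&=(u_j,1),& y_v&=(u_j,1).
\end{align*}
The first $m$ rows of $XY^\top$ equal those of $A$. For $l\in N'$, \eqref{eq:orthonormal} gives $x_{v'}^\top y_l=-\delta_{lj}=A_{v'l}$. For $l\in N$ we have $l\ne j$, so $x_v^\top y_l=A_{vl}$. On $\{v',v\}$ both matrices equal $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$.

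\emph{Equal neighbor sets.} Choose distinct nonadjacent $i,j\in N$, and set $u_{v'}=-u_i$ and $u_v=u_i-u_j$. With $l\le m$, define
\begin{align*}
 x_l&=(u_l,\delta_{li}),& y_l&=(u_l,\delta_{lj}),\\
 x_{v'}&=(u_{v'},0),& y_{v'}&=(u_{v'}-u_i,1),\\
 x_v&=(u_v-u_j,1),& y_v&=(u_v,0).
\end{align*}
On $[m]\times[m]$ the product differs from $A$ only at the unobserved entry $(i,j)$. For $l\in N$, the entries $(v',l)$ and $(l,v)$ agree with $A$ directly. The entries $(l,v')$ and $(v,l)$ agree by \eqref{eq:orthonormal}. On $\{v',v\}$ both matrices equal $\left(\begin{smallmatrix}2&-1\\-1&3\end{smallmatrix}\right)$.

In both cases $a_r(A)=0$.
\end{proof}

\section{Width Conclusions for Structured Masks}
\label{sec:structured}
For given weights and exponent, call a width $r$ \emph{sufficient} if statement (1) of Theorem~\ref{thm:main} holds.

\begin{corollary}[Weights and other entrywise losses]
\label{cor:weights}
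Let $G$ be connected and $1\le p<\infty$. If $G$ is not complete, then for each choice of positive weights on the observed entries, $r$ is sufficient exactly when $r\ge\gd(G)$. If $G=K_n$, then $r$ is sufficient for all choices of positive weights exactly when $r\ge n-1$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:gap} and Propositions~\ref{prop:clique} and~\ref{prop:free} allow any weights and exponent, which proves the first claim.

Let $G=K_n$. For $r\ge n$ we have $s_r=0$. For $r=n-1$, a product $Z=XY^\top$ has a null vector, so $\sym Z=(Z+Z^\top)/2$ is not positive definite. The segment from $A\succeq0$ to $\sym Z$ thus contains a singular PSD matrix $Z'$. Convexity, transpose symmetry and $f_A(A)=0$ give $f_A(Z')\le f_A(\sym Z)\le f_A(Z)$. Hence there is no gap.

For $r\le n-2$, delete one edge. Proposition~\ref{prop:clique} gives a target and a pair with $f_A(XY^\top)<s_r(A)$. Restoring the edge with a small positive weight changes the left side slightly and cannot lower the right side.
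\end{proof}

The trace hinge $\theta[-\tr Z]_+$ removes the opposite critical factors when $\theta$ is large~\cite[Corollary~9]{hu}. It leaves Theorem~\ref{thm:main} unchanged for every $\theta\ge0$. The hinge is nonnegative and vanishes on equal pairs, and the competing products constructed above have positive trace.

\paragraph{Small widths.}
Laurent and Varvitsiotis~\cite{lv-gram} prove that $\gd$ is minor monotone and that $\gd(G)\le\tw(G)+1$, where $\tw$ is treewidth. They also show that for $r\le3$, $\gd(G)\le r$ exactly when $G$ has no $K_{r+1}$ minor, and that the forbidden minors for $r=4$ are $K_5$ and $K_{2,2,2}$. For a connected incomplete mask, Corollary~\ref{cor:weights} gives the following list.
\begin{center}
\begin{tabular}{cl}
\hline
Width & Sufficient exactly when\\
\hline
1 & never\\
2 & $G$ is a tree\\
3 & $G$ has no $K_4$ minor\\
4 & $G$ has no $K_5$ or $K_{2,2,2}$ minor\\
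\hline
\end{tabular}
\end{center}
If such a mask is chordal, its least sufficient width is the size of its largest clique, which equals $\tw(G)+1$.

\paragraph{Regular masks.}
By Theorem~\ref{thm:degree}, a connected incomplete $d$-regular mask needs width at least $d+1$. Most need far more. For fixed $d\ge3$, with probability tending to one, a random $d$-regular graph is connected and has a clique minor on at least $c\sqrt n$ vertices, for an absolute constant $c>0$~\cite{fko}. Conversely, a feasible system of $q$ linear equations on PSD matrices has a solution whose rank $r$ satisfies $r(r+1)/2\le q$~\cite{barvinok}. Here $q=n+dn/2$. The least sufficient width is therefore $\Theta(\sqrt n)$, although two factors of width $d+1$ fit every target to any accuracy by Lemma~\ref{lem:sparse}.

\subsection{Masks on which almost every target has a gap}
The targets constructed so far are specially chosen. On some masks no such choice is needed.

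\begin{proposition}[Typical disagreement]
\label{prop:typical}
Let $r\ge2$ and $\ell\ge5$. Form $G$ from a cycle on $\ell$ vertices by adding a set $T$ of $r-2$ vertices, each adjacent to every other vertex. Then $a_r(A)=0<s_r(A)$ for Lebesgue-almost every PSD target.
\end{proposition}
\begin{proof}
A symmetric target has $r\ell+\binom{r-1}2$ distinct observed entries. With $n=\ell+r-2$, this is one more than the dimension $nr-\binom r2$ of the PSD matrices of rank at most $r$. Hence $s_r>0$ almost everywhere.

For $A\succ0$, subtracting the rank-$(r-2)$ matrix $A_{\cdot T}A_{TT}^{-1}A_{T\cdot}$ clears the rows and columns in $T$. It remains to show that $a_2\equiv0$ on the cycle $1,2,\dots,\ell$. By continuity we may assume that the observed entries are nonzero.

Use Lemma~\ref{lem:sparse} to fit the path $4,\dots,\ell$ to any desired accuracy. After a small perturbation, $y:=y_4$ and $y_\ell$ are independent, and $x_4^\top y$ and $x_\ell^\top y$ are nonzero. Choose multiples $y_1,y_3$ of $y$ that fit the entries $(\ell,1)$ and $(4,3)$. Choose $x_1$ to fit $(1,\ell)$ and $(1,1)$, and then a multiple $y_2$ of $y_1$ to fit $(1,2)$. Write $y_j=\alpha_jy$ for $j\le4$, where all $\alpha_j\ne0$. Only rows two and three of the target remain.

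At the cost of an arbitrarily small error in the entries $(2,3)$ and $(3,3)$, assume that $(\alpha_2,\alpha_3)$ is parallel to neither $(A_{22},A_{23})$ nor $(A_{32},A_{33})$. Put $\beta_j=A_{2j}$ for $j\le3$. Then $A_{3j}=\mu\alpha_j+\nu\beta_j$ for $j=2,3$, with $\nu\ne0$. Define $\beta_4$ by the same equation for $j=4$. For a unit vector $z\perp y$ and $\eta>0$, replace $y_j$ by $\alpha_jy+\eta\beta_jz$ for $j\le4$, and set
\[
 x_2=z/\eta,\qquad x_3=\mu y/\|y\|^2+\nu z/\eta .
\]
Rows two and three are now fitted, and every other observed entry changes by $O(\eta)$. Let $\eta\to0$.
\end{proof}

\section{Discussion}
On a connected incomplete mask, unequal critical points exist at every width~\cite{hu}. Unequal global minimizers disappear exactly when the width reaches the Gram dimension. Local minimizers lie between these two statements, and we do not classify them. We also do not estimate the largest penalty at which a gap survives for a normalized kernel. That penalty can be small for the targets built here, and the last claim of Theorem~\ref{thm:main} relies on rescaling.

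The observed diagonal is essential. Suppose the mask is bipartite with parts $I,J$ and has no diagonal entries. Then $f_A(XY^\top)$ is the average of $\Phi$ at the two stacked factors $(X_I;Y_J)$ and $(Y_I;X_J)$. The symmetric and nonsymmetric infima coincide at every width, whether or not an exact fit exists. A classification with missing diagonal entries must include further families, and we leave it open.

\section{Conclusion}
For masked least squares with an observed diagonal, every positive penalty enforces agreement at the global minimizers of every PSD target exactly when each component of the mask is complete or has Gram dimension at most the width. On any other mask, two factors achieve a strictly better fit for an open set of positive definite targets. The penalty must then be chosen with reference to the data, even if the split problem is solved to global optimality.

\appendices
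\section{Proof of Lemma~\ref{lem:vectors}}
\label{app:vectors}
\begin{proof}
The case $k=0$ is immediate, since \eqref{eq:mcs} gives $c_i\le c_v=k$ for $i\le v$. Let $k\ge1$. Call a set $J=\{j_1<\dots<j_t\}\subseteq[v]$ \emph{admissible} if $t\le k$ and $c_{j_s}\le s-1$ for every $s$. Deleting the largest element preserves admissibility. Each $C_i$ with $i\le v$ is admissible, because \eqref{eq:mcs} applied to its $s$th element gives
\[
 c_{j_s}\le|C_i\cap[j_s-1]|=s-1 .
\]

For $0<\varepsilon<1$ and $0\le j\le v$, put $\varepsilon_j=\varepsilon^{(k+1)^{v-j}}$, so that $\varepsilon_{j-1}=\varepsilon_j^{k+1}$. Let $P_J$ be the orthogonal projector onto the span of $(\rho_j)_{j\in J}$. Define successively
\[
 g_j=(\varepsilon_j,\varepsilon_j^2,\dots,\varepsilon_j^k)^\top,\qquad
 \rho_j=(I-P_{C_j})g_j .
\]
The required orthogonality holds by construction.

Let $\Pi_t$ project onto the first $t$ coordinate vectors $e_1,\dots,e_t$, with $\Pi_0=0$. We show by induction on $j$ that every admissible $J\subseteq[j]$ satisfies
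\begin{equation}
 \|P_J-\Pi_{|J|}\|_2=O(\varepsilon_j)\qquad(\varepsilon\downarrow0).
 \label{eq:flag}
\end{equation}
For $j=0$ the set is empty. For $j\ge1$, the induction hypothesis covers the sets that omit $j$. Suppose $j\in J$, and put $t=|J|$ and $J'=J\setminus\{j\}$. Both $J'$ and $C_j$ are admissible subsets of $[j-1]$. Admissibility of $J$ gives $c_j\le t-1$, so
\[
 (I-\Pi_{t-1})(I-\Pi_{c_j})=I-\Pi_{t-1}.
\]
The induction hypothesis and $t\le k$ now yield
\begin{align*}
 q&:=(I-P_{J'})\rho_j=(I-P_{J'})(I-P_{C_j})g_j\\
 &=(I-\Pi_{t-1})g_j+O(\varepsilon_j^{k+1})
 =\varepsilon_j^t\bigl(e_t+O(\varepsilon_j)\bigr).
\end{align*}
Thus $q\ne0$ for small $\varepsilon$, and
\[
 P_J=P_{J'}+qq^\top/\|q\|^2=\Pi_t+O(\varepsilon_j).
\]
This proves \eqref{eq:flag}.

There are finitely many admissible sets. For small $\varepsilon$, all the norms in \eqref{eq:flag} are below one, so each $P_J$ has rank $|J|$. Taking $J=C_i$ proves independence.
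\end{proof}

\end{document}
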